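# Log-concavity characterizes the limit laws of the largest momentum of trapped free fermions in one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which laws can describe the largest momentum $p_{\max}$ of many non-interacting fermions in a one-dimensional trap at zero temperature. The trap is continuous, its derivative obeys a mild integrability condition, and its set of minima has measure zero. For such traps, a law is a limit of the centered and scaled $p_{\max}$ along a subsequence if and only if its distribution function is log-concave. One smooth trap produces all these laws, as does a generic smooth trap with a minimum of infinite order. For even traps with one minimum, near which the local exponent $xV'/V$ stays between two positive constants, a nondegenerate limit exists without subsequences if and only if $V$ is regularly varying there. These limits form a continuous family $\mathcal F_\kappa$, $\kappa>0$. The multicritical Tracy–Widom laws are its members with $\kappa$ an even integer, and all the others have algebraic right tails.

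---

The position of the outermost particle of a trapped Fermi gas retains little information about the trap. In one dimension and at zero temperature, a regular turning point of a smooth potential always gives the Tracy–Widom (TW) law [1–3].

Momenta behave differently. Le Doussal, Majumdar and Schehr [4] found that a minimum $V\sim x^{2n}$ gives a new law $\mathcal F_{2n}$ for $p_{\max}$, one for each integer $n$. They derived it by a formal linearization of the eigenvalue equation. Its relation to the second Painlevé hierarchy was later proved [5] and extended to positive temperature [6]. The same laws, and their powers, were obtained for lattice fermions and random partitions [7,8]. Momentum densities have also been computed for other traps and for hard walls [9,10]. These works leave open how many universality classes there are.

Classical probability asks this in two forms. One asks which laws are limits along subsequences. For sums of independent variables they are the infinitely divisible laws, and Doeblin's universal distribution produces them all [11]. For independent maxima every law occurs [12]. The other asks when the whole sequence converges, and its answer involves regular variation [11,13].

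Here we answer the first question for fermion momenta in a large class of traps. We answer the second for even traps with bounded local exponent. We also obtain a proof of the zero-temperature limit law of [4].

We use units in which the one-particle Hamiltonian is
$$H=p^2+V(x),\qquad p=-i\hbar\partial_x,\qquad \min V=0,$$
and fill all levels up to the Fermi energy $1$. The momentum edge is then at $p=1$. We let $\hbar\to0$, so that the number $N$ of fermions grows like $1/\hbar$. This is the same as widening the trap at fixed $\hbar$ and Fermi energy. For a pure power it is the large $N$ limit of [4]. With $\Pi=\mathbf 1(H\le1)$ and $Q_a=\mathbf 1(p>a)$,
$$F_\hbar(a):=\operatorname{Prob}(p_{\max}\le a)=\det(1-Q_a\Pi Q_a).\tag{1}$$

We call $V$ *admissible* if:

- it is continuous and $\liminf_{|x|\to\infty}V>1$;
- its set of minima $Z=\{V=0\}$ has Lebesgue measure zero;
- it has locally bounded variation, and for each compact interval $J$,
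$$\iint_{J\times J}\big|\log|t-t'|\big|\;|dV|(t)\,|dV|(t')<\infty .\tag{2}$$

Condition (2) holds if $V'\in L^r_{\rm loc}$ for some $r>1$. Cusps and multiple wells are allowed.

A law is a *partial limit* of $V$ if $(p_{\max}-b_j)/\sigma_j$ converges to it in distribution for some $\hbar_j\to0$, $b_j\in\mathbb R$ and $\sigma_j>0$. A distribution function $G$ is *log-concave* if $\log G:\mathbb R\to[-\infty,0]$ is concave. Let $\mathcal X$ be the set of smooth $V$ that vanish to infinite order at $0$, are positive elsewhere, and equal $x^2$ for $|x|\ge1$. We give it the $C^\infty$ topology.

**Theorem 1.** *(a) Every partial limit of an admissible trap has a log-concave distribution function.*

*(b) For each $V$ in a dense $G_\delta$ subset of $\mathcal X$, every law with a log-concave distribution function is a partial limit of $V$.*

Thus one fixed smooth trap shows Gaussian, uniform, Gumbel, Fréchet and TW statistics along different sequences of particle numbers. No admissible trap can produce a Cauchy law, a law with a gap in its support, or a left tail slower than exponential. The traps in (b) are not required to be monotone on either side of their minimum.

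To describe the limits, we associate with a real, locally integrable function $w$ the distribution
$$A_w(t)=\frac1{2\pi}\int_{\mathbb R}e^{i\Phi_w(x)+itx}\,dx,\qquad \Phi_w(x)=\int_0^xw .\tag{3}$$
Let $T(w)$ be the operator on $L^2(0,\infty)$ with kernel $A_w(t+t')$. Put
$$\mathcal D(w)=\det\big(1-T(w)T(w)^*\big),\qquad \mathcal F_w(s)=\mathcal D(w+s),\tag{4}$$
with $\mathcal D(w)=0$ if $T(w)$ is not Hilbert–Schmidt. We write $\mathcal F_\kappa$ when $w=|x|^\kappa$. For $\kappa=2n$, (3) is the function $\mathrm{Ai}_{2n+1}$ of [4], and $\mathcal F_\kappa$ is the law found there.

**Theorem 2.** *Let $V$ be admissible, with $Z=\{0\}$, and locally Lipschitz away from $0$. Suppose that, almost everywhere near $0$,*
$$0<\kappa_1\le xV'(x)/V(x)\le\kappa_2<\infty .\tag{5}$$
*Define the small length $\ell>0$ by $\ell V(\ell)=2\hbar$.*

*(a) Suppose $V(\ell x)/V(\ell)\to w(x)$, where $w=x^\kappa$ for $x\ge0$ and $w=c|x|^\kappa$ for $x<0$, with $\kappa,c>0$. Then $\mathcal F_w$ is a continuous distribution function, and $F_\hbar(1+\hbar s/\ell)\to\mathcal F_w(s)$ for all $s$.*

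*(b) Suppose $V$ is even and some centering and scaling of $p_{\max}$ has a nondegenerate limit as $\hbar\to0$. Then $V(\ell x)/V(\ell)\to|x|^\kappa$ for some $\kappa$, and the limit is $\mathcal F_\kappa$ up to location and scale.*

*(c) If $\kappa>0$ is not an even integer, then as $s\to+\infty$,*
$$1-\mathcal F_\kappa(s)\sim\frac{\Gamma(\kappa+1)^2\sin^2(\pi\kappa/2)}{\pi^2(2\kappa+2)(2\kappa+3)}\;s^{-2\kappa-2}.\tag{6}$$

Part (a) covers every smooth trap with a unique minimum of the form $gx^{2n}(1+o(1))$, and $\hbar/\ell$ is then the width $p_N$ of [4]. By (c), the light-tailed laws $\mathcal F_{2n}$ are exceptional within their family, much as the Gaussian is among stable laws. It was suggested in [4] that the traps $|x|^k$ with $k$ odd are related to Pearcey-type kernels. Theorem 2 gives their limit: its phase is not a polynomial, and its tail is algebraic.

Both theorems rest on an approximation that requires no choice of scale. Let
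$$k(x)=\sqrt{1-\min(V(x),1/2)} ,\tag{7}$$
which near the bottom of the trap is the local Fermi momentum.

**Theorem 3.** *For every admissible $V$,*
$$\lim_{\hbar\to0}\ \sup_{a\in\mathbb R}\ \big|F_\hbar(a)-\mathcal D\big((a-k)/\hbar\big)\big|=0 .$$

To prove it, we compare the Fermi sea in Hilbert–Schmidt norm with the chiral sea $\mathbf 1(p\le k(x))$. The chiral approximation is familiar in physics [14], and we show that it holds uniformly at all scales of the edge. The chiral kernel decreases under translation, which gives log-concavity. For Theorem 1(b), inverse scattering gives a potential that approximates a prescribed law, and we insert small copies of it near the minimum. For Theorem 2(b), we use the fact that the law of an even potential determines its scattering function up to signs. Continuity in $\hbar$ then fixes the signs.

The lattice model for Theorem 1 is classical. Toeplitz determinants of positive weights are log-concave in their size, Verblunsky's theorem prescribes their second differences freely, and the Borodin–Okounkov formula expresses them through Hankel operators [15]. Section D uses Krein's continuous analogue [16], together with an identity that goes back to Dyson and to Tracy and Widom [1,17].

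In conclusion, within the admissible class log-concavity is the only constraint on the limit law of $p_{\max}$. We have not classified limits without subsequences for asymmetric traps or when (5) fails. Flat bottoms, jumps of $V$ and positive temperature also lie outside our results.

---

## Supplementary Material

We give the proofs of Theorems 1–3. For operators, $\|\cdot\|_2$ is the Hilbert–Schmidt norm. The letters $C$ and $c$ denote positive constants that may change from line to line.

### A. Some properties of the determinant $\mathcal D$

Let $P=\mathbf 1(-i\partial_x>0)$. For bounded $f$, put $\hat f(t)=\frac1{2\pi}\int fe^{itx}dx$, and let $\operatorname{Hank}(f)$ have kernel $\hat f(t+t')$ on $L^2(0,\infty)$. This is $(1-P)fP$ written in Fourier variables, and
$$\|\operatorname{Hank}(f)\|_2^2=\int_0^\infty t|\hat f(t)|^2dt\le C\|f\|_{H^1}^2,\tag{8}$$
where $H^1$ is the Sobolev space. In particular $T(w)=\operatorname{Hank}(e^{i\Phi_w})$ is a contraction. Since $P$ commutes with dilations,
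$$\mathcal D\big(\ell w(\ell\,\cdot)\big)=\mathcal D(w)\qquad(\ell>0).\tag{9}$$

**Lipschitz bound.** For Hilbert–Schmidt contractions $T,T'$,
$$|\det(1-TT^*)-\det(1-T'T'^*)|\le2\|T-T'\|_2 .\tag{10}$$
Indeed, for $0\le\sigma_j\le1$, the squared gradient of $\prod_j(1-\sigma_j^2)$ is at most $4\sum_j\sigma_j^2\prod_{i\ne j}(1-\sigma_i^2)\le4$. The ordered singular values of $T$ and $T'$ differ by at most $\|T-T'\|_2$ in $\ell^2$, by Mirsky's inequality.

**Lemma 1 (log-concavity).** *For every $w$, the function $\mathcal F_w$ is nondecreasing and log-concave.*

*Proof.* Suppose $\mathcal F_w(s)>0$ and let $h>0$. Then $\mathcal F_w(s)=\det(1-K)$ on $L^2(s,\infty)$, where
$$K(t,t')=\int_0^\infty A_w(t+\tau)\overline{A_w(t'+\tau)}\,d\tau .$$
Split the space as $L^2(s,s+h)\oplus L^2(s+h,\infty)$. The Schur complement of $1-K$ on the first summand has the quadratic form
$$f\mapsto\min_g\langle f\oplus g,(1-K)(f\oplus g)\rangle .$$
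Its determinant is $\mathcal F_w(s)/\mathcal F_w(s+h)$, and is at most $1$.

The kernel $K(t+h,t'+h)$ is given by the same integral over $\tau>h$, so as an operator it is at most $K$. Its Schur complement is therefore larger, and
$$\frac{\mathcal F_w(s)}{\mathcal F_w(s+h)}\le\frac{\mathcal F_w(s+h)}{\mathcal F_w(s+2h)} .$$
A monotone, midpoint concave function is concave. ∎

**Lemma 2 (continuity).** *Let $w_j\to w$ in $L^2_{\rm loc}$. Suppose that outside a fixed compact set all these functions are locally Lipschitz and at least $c>0$. Suppose also that*
$$\lim_{X\to\infty}\limsup_j\int_{|x|>X}\Big(\frac{w_j'^2}{w_j^3}+\frac{w'^2}{w^3}\Big)dx=0 .$$
*Then $T(w)$ is Hilbert–Schmidt, $\|T(w_j)-T(w)\|_2\to0$, and $\mathcal D(w_j)\to\mathcal D(w)$.*

*Proof.* Let $g$ be real, smooth and compactly supported outside that compact set. For $t>0$, integration by parts gives
$$\int ge^{i\Phi_w+itx}dx=i\int b(x,t)\,e^{i\Phi_w+itx}dx,\qquad b=\partial_x\frac g{w+t}.$$
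For $L\le t\le2L$ write $b(x,t)=b(x,L)+\int_L^t\partial_\tau b(x,\tau)\,d\tau$. By Plancherel's theorem and Minkowski's inequality, the squared $L^2(L,2L)$ norm of the left side is at most
$$C\int\Big(\frac{g'^2}{(w+L)^2}+\frac{g^2w'^2}{(w+L)^4}\Big)dx .$$
Multiply by $2L$ and sum over $L\in2^{\mathbb Z}$. By (8),
$$\|\operatorname{Hank}(ge^{i\Phi_w})\|_2^2\le C\int\Big(\frac{g'^2}{w}+\frac{g^2w'^2}{w^3}\Big)dx .\tag{11}$$

Let $\chi_X=\chi(\cdot/X)$, where $\chi\in C_c^\infty$ equals $1$ on $[-1,1]$. Apply (11) to $g=\chi_{X'}-\chi_X$ and let $X'\to\infty$, using weak lower semicontinuity of the norm. This shows that $\operatorname{Hank}((1-\chi_X)e^{i\Phi_w})$ is small for large $X$. The same holds for $w_j$ in the limit superior. Finally, $\chi_Xe^{i\Phi_{w_j}}\to\chi_Xe^{i\Phi_w}$ in $H^1$. Now use (8) and (10). ∎

### B. The Fermi projector near the bottom of the trap

Let $S(x)=\int_0^xk$ and
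$$\Pi_\pm=\mathbf 1(p\mp k\le0)=e^{\pm iS/\hbar}(1-P)e^{\mp iS/\hbar}.$$
The operator $\Pi_+-\Pi_-$ has kernel
$$\Sigma(x,x')=\frac{\sin\big((S(x)-S(x'))/\hbar\big)}{\pi(x-x')} .$$

Let $\nu=|dV|$ on a large compact interval $J$, and put
$$\mathcal N(x,x')=\int\frac{\nu(dt)}{|x-t|+|x'-t|}.$$
The integral over $J\times J$ of the product of these integrands at $t$ and $t'$ is at most $C(1+|\log|t-t'||)$. Hence (2) gives $\mathcal N\in L^2(J\times J)$. As $|V(x)-V(x')|\le|x-x'|\,\mathcal N(x,x')$, we also have
$$\frac{V(x)-V(x')}{x-x'}\in L^2_{\rm loc}(\mathbb R^2).\tag{12}$$

**Lemma 3.** *There is a function $\epsilon(r)$, tending to $0$ as $r\to0$, with the following property. If $r$ and $\hbar$ are small, $0\le\chi\le1$, and $\chi$ vanishes at distance more than $r$ from $Z$, then*
$$\|\chi(\Pi-\Pi_++\Pi_-)\|_2\le\epsilon(r).$$

*Proof.* Since $V$ is continuous, $\nu$ has no atoms. Fix $R>0$ so that $V\le1/2$ within distance $3R$ of $Z$, and so that every interval of length $4R$ has sufficiently small $\nu$-mass. We show that for almost every $x$ within distance $R$ of $Z$,
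$$\int|\Pi(x,x')-\Sigma(x,x')|^2dx'\le C+C\int_{|x'-x|\le R}\mathcal N(x,x')^2dx',\tag{13}$$
with $C$ independent of $\hbar$. The right side is integrable in $x$. The $r$-neighborhoods of $Z$ decrease to a null set, so (13) implies the lemma.

**Reflection coefficients.** Let $z=1+iy$ with $y>0$, and put $k_z=\sqrt{z-V}$ and $Y=\sqrt{1+y}$. Where $V\le1/2$, we have $|k_z|\asymp Y$, $0<\arg k_z<\pi/4$, and
$$\operatorname{Im}k_z/\hbar\ge\gamma:=c_0\,y/(\hbar Y)$$
for an absolute constant $c_0>0$. Note that $dy/(\hbar Y)\le C\,d\gamma$.

Let $u_\pm$ solve $Hu=zu$ and be square integrable at $\pm\infty$. Put $m_\pm=\pm\hbar u_\pm'/u_\pm$. Green's identity gives
$$\hbar\,|u_+(x)|^2\operatorname{Im}m_+(x)=y\int_x^\infty|u_+|^2,\tag{14}$$
so $\operatorname{Im}m_+>0$. Likewise $\operatorname{Im}m_->0$. Define
$$\rho_\pm=\frac{ik_z-m_\pm}{ik_z+m_\pm},\qquad v=\frac{ik_z+m_+}{2ik_z}\,u_+ ,$$
so that $u_+=(1+\rho_+)v$. Since $|ik_z+m_\pm|\ge|k_z|/\sqrt2$, we have $|\rho_\pm|\le4$. In Stieltjes form, the Schrödinger equation reads
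$$d\rho_+=-\frac{2ik_z}\hbar\rho_+\,dx+(1-\rho_+^2)\frac{dk_z}{2k_z},\qquad d\log v=\frac{ik_z}\hbar\,dx-(1-\rho_+)\frac{dk_z}{2k_z}.$$
Here $|dk_z/k_z|\le C\nu$. Integrating the first equation leftwards gives, for $x\le x'\le x+R$,
$$|\rho_+(x')|\le Ce^{-\gamma R}+C\int_{x'}^{x'+R}e^{-\gamma(t-x')}\nu(dt).\tag{15}$$
The mirror bound holds for $\rho_-(x)$. By the choice of $R$, there is a constant $M$ such that both are at most $1/2$ when $y\ge y_0:=M\hbar$.

**The Green function.** Let $y\ge y_0$ and $d=x'-x\in[0,R]$. The kernel of $(H-z)^{-1}$ is
$$G_y(x,x')=-\frac{u_+(x')}{\hbar\,(m_++m_-)(x)\,u_+(x)}=\frac{i}{2\hbar k_z(x)}\,\frac{(1+\rho_-(x))(1+\rho_+(x'))}{1-\rho_+(x)\rho_-(x)}\,\frac{v(x')}{v(x)} .$$
In particular $|G_y|\le Ce^{-\gamma d}/(\hbar Y)$. For $d>0$, replacing $1/k_z(x)$ by the average of $1/k_z$ on $[x,x']$ causes a relative error $O(\nu[x,x'])$. Together with (15) this gives
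$$G_y(x,x')=-\frac id\,\partial_y\exp\Big(\frac i\hbar\int_x^{x'}k_z\Big)+O\Big(\frac{e^{-\gamma d}}{\hbar Y}\Big[e^{-\gamma R}+\int e^{-\gamma\operatorname{dist}(t,[x,x'])}\nu(dt)\Big]\Big).$$
Integrate over $y\ge y_0$, using $\gamma$ as the variable in the error term. Since $k_{1+iy_0}=k+O(\hbar)$, we obtain
$$-\frac1\pi\operatorname{Re}\int_{y_0}^\infty G_y(x,x')\,dy=\Sigma(x,x')+O\big(1+\mathcal N(x,x')\big).\tag{16}$$

For $x'>x+R$, (14) gives
$$\|G_y(x,\cdot)\|_{L^2(x+R,\infty)}\le C\gamma^{-1/2}e^{-\gamma R}/(\hbar Y),$$
whose integral over $y$ is bounded. The norm of $\Sigma(x,\cdot)$ on that half-line is also bounded. The case $x'<x$ is symmetric.

**Energies close to the Fermi level.** For real $E$,
$$\mathbf 1(E\le1)=\frac12-\frac1\pi\int_{y_0}^\infty\operatorname{Re}\frac{1}{E-1-iy}\,dy+f(E),\qquad |f(E)|\le\frac{Cy_0}{|E-1-iy_0|}.$$
Apply this to $H$. The constant $1/2$ does not contribute off the diagonal. The kernel of $f(H)$ satisfies
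$$\|f(H)(x,\cdot)\|_{L^2}^2\le Cy_0^2\,\|G_{y_0}(x,\cdot)\|_{L^2}^2=Cy_0\operatorname{Im}G_{y_0}(x,x)\le C .$$
With (16) and the bounds following it, this proves (13). ∎

### C. Proof of Theorem 3 and of Theorem 1(a)

Take a smooth $\chi$ as in Lemma 3, equal to $1$ near $Z$. On the support of $1-\chi$ we have $V\ge\eta$ for some $\eta\in(0,1/2)$. Choose $\sqrt{1-\eta}<a_0<a_1<1$. Let $m=m(p)$ be a smooth step, equal to $0$ below $a_0$ and to $1$ above $a_1$. We first show that, as $\hbar\to0$,
$$\|m(1-\chi)\Pi\|_2+\|m(1-\chi)\Pi_+\|_2+\|m\chi\Pi_-\|_2\to0 .\tag{17}$$

**Two tools.** Let $L_1\ge e+g$ and $L_2\le e$ be self-adjoint, with $g>0$. If $X$ is bounded and $L_1X-XL_2=B$ on the domain of $L_2$, then $X=\int_0^\infty e^{-\tau L_1}Be^{\tau L_2}d\tau$. Hence
$$\|X\|_2\le\|B\|_2/g .\tag{18}$$

Next, let $U$ be bounded, with $(U(x)-U(x'))/(x-x')\in L^2(\mathbb R^2)$. The kernel of $[U,m]$ is this quotient times $\frac i{2\pi}\int m'(\xi)e^{i\xi(x-x')/\hbar}d\xi$. By dominated convergence,
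$$\|[U,m]\|_2\to0 .\tag{19}$$
By (12), this applies to all the functions $U$ used below.

**The true Fermi sea.** Here $L_2$ is $H$ restricted to the range of $\Pi$. Neumann bracketing gives $N=O(1/\hbar)$, and $\|p\Pi\|\le1$. So $\|[p^2,\zeta]\Pi\|_2=O(\hbar^{1/2})$ whenever $\zeta'\in C_c^\infty$.

Write $1-\chi=\chi_1+\chi_\infty$ with smooth nonnegative terms. Here $\chi_1$ has compact support, and $V\ge1+g$ on the support of $\chi_\infty$, for some $g>0$. For $X=\chi_\infty\Pi$ take $L_1=p^2+\max(V,1+g)$. Then $B=[p^2,\chi_\infty]\Pi$, so $\|X\|_2\to0$.

For $X=m\chi_1\Pi$, put $U=\eta+\zeta\,(V-\eta)_+$, where $0\le\zeta\in C_c^\infty$ equals $1$ on the support of $\chi_1$. Take $L_1=\max(p^2,a_0^2)+U$, so that $L_1\ge a_0^2+\eta>1$. Then
$$B=[U,m]\chi_1\Pi+m[p^2,\chi_1]\Pi,$$
and again $\|X\|_2\to0$.

**The chiral seas.** Now $L_2$ is $p\mp k$ restricted to the range of $\Pi_\pm$. For $X=m\Pi_-$ take $L_1=\max(p,a_0)+k$, which gives $B=[k,m]\Pi_-$. Thus $\|m\Pi_-\|_2\to0$. Applying (19) to $\chi$ then gives $\|m\chi\Pi_-\|_2\to0$.

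Let $m_2=m(p-2)$. The choice $L_1=\max(p,2)-k$ gives $\|m_2\Pi_+\|_2\to0$ in the same way. In Fourier variables one finds $\|m\chi'(1-m_2)\|_2^2=O(1/\hbar)$. Hence $\|m\chi'\Pi_+\|_2=O(\hbar^{-1/2})$.

Finally, for $X=m(1-\chi)\Pi_+$, put $U=\min(k,\sqrt{1-\eta})$ and $L_1=\max(p,a_0)-U$. Then
$$B=-[U,m](1-\chi)\Pi_++i\hbar\,m\chi'\Pi_+ ,$$
and $\|B\|_2\to0$. This proves (17).

**Conclusion.** For $a\ge a_1$ we have $Q_a=Q_am$. Lemma 3 and (17) give
$$\sup_{a\ge a_1}\|Q_a\Pi-Q_a\Pi_+\|_2\le\epsilon(r)+o(1).$$
Up to unitary factors, $\Pi_+Q_a$ is $T((a-k)/\hbar)$. By (1) and (10), the difference in Theorem 3 is at most $2\epsilon(r)+o(1)$ for $a\ge a_1$.

To treat $a<a_1$, choose $a_2\in(a_1,1)$ and a normalized $\varphi\in C_c^\infty$ supported where $k>a_2$. Put $f=e^{ia_2x/\hbar}\varphi$. Then $\|Q_{a_1}f\|\to1$. Moreover,
$$\langle f,e^{i\tau(p-k)}f\rangle\to\int|\varphi|^2e^{i\tau(a_2-k)}dx\qquad\text{for all real }\tau,$$
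so $\|\Pi_+f\|\to1$. Thus $\|\Pi_+Q_{a_1}\|\to1$, and $\mathcal D((a_1-k)/\hbar)\to0$. Both functions in Theorem 3 are nondecreasing in $a$, so the same bound holds for $a<a_1$. Letting $r\to0$ proves Theorem 3. ∎

By Theorem 3 and Lemma 1, the distribution function of a partial limit is, at its continuity points, a pointwise limit of log-concave functions. Right continuity extends the inequality to all points. This proves Theorem 1(a). ∎

### D. Inverse scattering

Let $A$ be real, with $\int_{s_0}^\infty(1+|t|)A^2dt<\infty$. For $s\ge s_0$ put $A_s=A(s+\cdot)\in L^2(0,\infty)$. Let $T_s$ have kernel $A(s+t+t')$, and put $F(s)=\det(1-T_s^2)$.

**The scattering function.** On a half-line where $\|T_s\|<1$, define
$$B_s=(1-T_s^2)^{-1}A_s,\qquad C_s=T_sB_s,\qquad q(s)=A(s)+\langle A_s,C_s\rangle .\tag{20}$$
Then
$$(\log F)'=\langle A_s,B_s\rangle=C_s(0),\qquad(\log F)''=-q^2 .\tag{21}$$

The first identity follows from $T_s^2=\int_s^\infty A_\tau\otimes A_\tau\,d\tau$. For the second, take first $A\in C_c^\infty$. Differentiation gives $(\log F)''=2\langle A_s',B_s\rangle-C_s(0)^2$. Let $\dot T$ have kernel $A'(s+t+t')$, and let primes on $B_s$ and $C_s$ denote $\partial_t$. Then $B_s'=A_s'+\dot TC_s$ and $C_s'=\dot TB_s$. Since $B_s(0)=q(s)$,
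$$-q(s)^2=2\langle B_s',B_s\rangle=2\langle A_s',B_s\rangle+2\langle C_s,C_s'\rangle=2\langle A_s',B_s\rangle-C_s(0)^2 .$$
For general $A$, approximate in the weighted norm above. Then $\log F$ converges locally uniformly and $q$ converges in $L^2_{\rm loc}$.

**Lemma 4 (uniqueness).** *If two kernels $A,\tilde A$ satisfy $\|T_{s_0}\|,\|\tilde T_{s_0}\|<1$ and have the same $q$ on $(s_0,\infty)$, then they agree there.*

*Proof.* Put
$$n(s)=\|A_s\|+\|\tilde A_s\|,\qquad\delta(s)=\|A_s-\tilde A_s\|,\qquad\Delta(s)^2=\int_s^\infty\delta^2=\|T_s-\tilde T_s\|_2^2 .$$
All three decrease to $0$, and $n^2$ is integrable. By (20), $|A-\tilde A|\le C(n\delta+n^2\Delta)$. Hence
$$-(\delta^2)'\le Cn^2\delta^2+Cn^4\Delta^2 .$$
Gronwall's inequality from $+\infty$ gives $\delta(s)^2\le C\int_s^\infty n^4\Delta^2\le Cn(s)^2\Delta(s)^2$. Thus $-(\Delta^2)'\le Cn^2\Delta^2$, and a second application gives $\Delta=0$. ∎

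For real, nonzero $q\in C_c^\infty(\mathbb R)$, define the distribution function
$$G_q(s)=\exp\Big(-\int_s^\infty(t-s)q(t)^2dt\Big).$$

**Lemma 5 (existence).** *If $q$ is supported in $(0,\infty)$, there is a real $\psi\in H^1(\mathbb R)$ with $\mathcal F_{\psi'}=G_q$ on $[0,\infty)$.*

*Proof.* Let $\alpha(s,x)$ and $\beta(s,x)$ solve
$$\partial_s\alpha=-q\beta,\qquad\partial_s\beta=-ix\beta-q\alpha,$$
with $(\alpha,\beta)=(1,0)$ to the right of the support of $q$. Iteration gives
$$\alpha=1+\int_0^\infty C_s(t)e^{itx}dt,\qquad\beta=\int_0^\infty B_s(t)e^{itx}dt .$$
The kernels are real and continuous, and they vanish for large $t$. They satisfy $B_s(0)=q(s)$ and $C_s(0)=\int_s^\infty q^2$. We shall identify them with those in (20).

Since $\partial_s(|\alpha|^2-|\beta|^2)=-2\operatorname{Im}x\,|\beta|^2$, we have $|\alpha|^2-|\beta|^2\ge1$ for $\operatorname{Im}x\ge0$, with equality on $\mathbb R$. So $E=\alpha(0,\cdot)+\beta(0,\cdot)$ has no zeros in the closed upper half-plane, where it tends to $1$ at infinity. Put
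$$\psi=-2\operatorname{Im}\log E\in H^1(\mathbb R),\qquad u=e^{i\psi}=\bar E/E,\qquad A=\widehat{u-1}.$$
The function $\psi$ is odd, so $A$ is real.

For real $x$, consider $D_1=ue^{isx}\alpha-\bar\beta$ and $D_2=ue^{isx}\beta-\bar\alpha$. They satisfy
$$\partial_sD_1=ixD_1-qD_2,\qquad\partial_sD_2=-qD_1,\qquad D_1=-D_2=1/E\ \text{ at }s=0 .$$
For $s\ge0$ they therefore extend to bounded analytic functions in the upper half-plane. Their negative frequencies vanish, which says that
$$B_s=A_s+T_sC_s,\qquad C_s=T_sB_s .$$
Wherever $F>0$, the first identity in (21) now gives $(\log F)'=\int_s^\infty q^2$. Hence $F=G_q$ there. Since $F$ is continuous and $G_q>0$, this holds for all $s\ge0$. ∎

### E. Proof of Theorem 1(b)

**Approximation of the law.** Let $G$ be a log-concave distribution function. Then $-\log G$ is convex, lower semicontinuous, and decreases to $0$. It is therefore an increasing limit of finite maxima of $0$ and decreasing affine functions. These maxima have the form $\sum_ic_i(t_i-s)_+$ with $c_i>0$. Replacing each mass $c_i\delta_{t_i}$ by the square of a narrow bump shows that $G$ is a weak limit of laws $G_q$.

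**Reduction to a density statement.** The space $\mathcal X$ is a $G_\delta$ subset of a complete metric space, so Baire's theorem applies. Fix $q$, a finite set $I\subset\mathbb R$ and $\varepsilon>0$. Let $\mathcal U$ consist of those $V\in\mathcal X$ for which some $\hbar<\varepsilon$, $b\in\mathbb R$ and $\sigma>0$ satisfy
$$b+\sigma s>1/\sqrt2,\qquad\big|\mathcal D\big((b+\sigma s-k)/\hbar\big)-G_q(s)\big|<\varepsilon\qquad(s\in I).\tag{22}$$
This set is open by Lemma 2, since $k=1/\sqrt2$ for $|x|\ge1$. We show below that it is dense.

Granting this, intersect the sets $\mathcal U$ over a countable dense family of laws $G_q$, all finite $I\subset\mathbb Q$, and $\varepsilon=1/j$. By Theorem 3, a trap in the intersection has each of these $G_q$ as a partial limit. The set of partial limits is weakly closed, by a diagonal argument. Theorem 1(b) follows.

**Choice of the inserted potential.** Translating $q$ and $I$ together does not change $\mathcal U$. So we may assume that $I$ and the support of $q$ lie in $(1,\infty)$. Approximate the function $\psi$ of Lemma 5 in $H^1$ by functions in $C_c^\infty$. By (8) and (10), the derivative $v$ of such a function can be chosen to satisfy
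$$|\mathcal F_v(s)-G_q(s)|<\varepsilon\qquad(s\in I).\tag{23}$$

Take $B>\max|v|$. Let $\omega$ be smooth, vanishing to infinite order at $0$, positive elsewhere, and equal to $1$ outside $[-1,1]$. Replace $v$ by $(B+v)\,\omega(\cdot/\delta)-B$. By Lemma 2, (23) still holds for small $\delta$. Now $B+v$ vanishes to infinite order at $0$ and is positive elsewhere.

**Insertion.** Let $V\in\mathcal X$. Choose a smooth $\zeta$ with values in $[0,1]$ that vanishes exactly on $[-1,1]$ and equals $1$ outside $[-2,2]$. Let it equal $e^{-1/(|x|-1)}$ just outside $[-1,1]$. Because $V$ vanishes to infinite order at $0$, $V_1=V\zeta(\cdot/r)$ tends to $V$ in $C^\infty$ as $r\to0$. Fix a small $r$, with $V<1/4$ on $[-3r,3r]$. The function $w_1=1-\sqrt{1-\min(V_1,1/2)}$ satisfies
$$|w_1'|\le C_\theta\,w_1^{1-\theta}\qquad\text{for every }\theta\in(0,1).\tag{24}$$

Let $\eta\in C_c^\infty(-3r,3r)$ take values in $[0,1]$ and equal $1$ on $[-2r,2r]$. For an integer $m\ge1$ and small $\ell$, put
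$$\tilde w(x)=w_1(x)+\ell^m\big(B+v(x/\ell)\big)\eta(x).$$
Define $\tilde V=2\tilde w-\tilde w^2$ on $[-3r,3r]$, and $\tilde V=V$ elsewhere. Then $\tilde V\in\mathcal X$, and its function (7) is $1-\tilde w$. As $\ell\to0$, $\tilde V\to V_1$ in $C^{m-1}$. By choosing $r$, then $m$, then $\ell$, we can place $\tilde V$ in any given neighborhood of $V$.

Take $\hbar=\ell^{m+1}$, $\sigma=\ell^m$ and $b=1-B\ell^m$. By (9), the determinant in (22) is $\mathcal D(U_\ell)$, where
$$U_\ell(x)=s-B+(B+v(x))\,\eta(\ell x)+\ell^{-m}w_1(\ell x).$$
For $|x|\le r/\ell$ this equals $s+v(x)$. Outside a fixed interval containing the support of $v$, and for small $\ell$, we have
$$U_\ell\ge c\big(1+\ell^{-m}w_1(\ell x)\big),\qquad|U_\ell'|\le C\ell^{1-m\theta}U_\ell .$$
Here we used (24) and the fact that $w_1$ is bounded below where $\eta\ne1$. Also $U_\ell'=0$ for $|x|>1/\ell$. So the integral of $U_\ell'^2/U_\ell^3$ over this region is $O(\ell^{1-2m\theta})$, which tends to $0$ if $\theta<1/(2m)$.

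Lemma 2 gives $\mathcal D(U_\ell)\to\mathcal F_v(s)$. By (23), $\tilde V\in\mathcal U$ for small $\ell$. ∎

### F. Proof of Theorem 2

**Convergence.** Put
$$W_\hbar(x)=\frac\ell\hbar\big(1-k(\ell x)\big)=\frac{V(\ell x)}{V(\ell)}\,(1+o(1)),$$
where the last equality holds locally uniformly. Theorem 3 and (9) give, for fixed $\lambda>0$,
$$F_{\hbar/\lambda}\Big(1+\frac{\hbar s}{\lambda\ell}\Big)=\mathcal D(\lambda W_\hbar+s)+o(1).\tag{25}$$

In both (a) and (b), $V(-\ell)\asymp V(\ell)$. Then (5) and the other assumptions give
$$|xW_\hbar'|\le CW_\hbar,\qquad W_\hbar\le C|x|^{\kappa_1}\ \ (|x|\le1),\qquad W_\hbar\ge c\min(|x|,1/\ell)^{\kappa_1}\ \ (|x|\ge1).$$
So the family $W_\hbar$ is precompact for locally uniform convergence. For $\lambda W_\hbar+s$, the integrand in Lemma 2 is $O(x^{-2})$ outside a fixed compact set. Consequently, if $W_\hbar\to w$ along a sequence, then (25) tends to $\mathcal F_{\lambda w}(s)$ along that sequence.

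For such a limit $w$, or a positive multiple of it, Lemma 2 shows that $T(w+s)$ is Hilbert–Schmidt for every $s$ and that $\mathcal F_w$ is continuous. As $s\to+\infty$, $\|T(w+s)\|_2\to0$ by (8). As $s\to-\infty$, we have $\|(1-P)e^{i\Phi_w+isx}f\|\to\|f\|$ for each $f$, so $\|T(w+s)\|\to1$. Thus $\mathcal F_w$ is a distribution function. This proves (a).

We also have $\|T(w+s)\|<1$ for all $s$. Otherwise, by compactness, some $f=Pf\ne0$ satisfies $Pe^{i\Phi_w+isx}f=0$. Then $T(w+s-1)$ is isometric on the span of the functions $e^{i\tau x}f$, $0\le\tau\le1$. This span is infinite-dimensional, which contradicts compactness.

**Rigidity.** Let $\mathcal W$ be the set of even continuous functions that vanish only at $0$, are positive and locally Lipschitz elsewhere, and satisfy $\kappa_1\le xw'/w\le\kappa_2$. We give it the topology of locally uniform convergence. The preceding two paragraphs apply to every $w\in\mathcal W$.

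**Lemma 6.** *Let $w_\tau$, $0\le\tau\le1$, be a continuous path in $\mathcal W$. Suppose the laws $\mathcal F_{w_\tau}$ agree up to location and scale. Then $\alpha_\tau w_\tau(\alpha_\tau x)=w_0(x)$ for some $\alpha_\tau>0$.*

*Proof.* Write $\mathcal F_{w_\tau}(s)=\mathcal F_{w_0}(\alpha_\tau s+\beta_\tau)$ with $\alpha_\tau>0$. The parameters are unique. They are continuous in $\tau$, by Lemma 2 and the convergence of types theorem. By (9), the functions
$$U_\tau(x)=\alpha_\tau w_\tau(\alpha_\tau x)-\beta_\tau$$
all have the same law $\mathcal F_{w_0}$.

Since $U_\tau$ is even, its kernel is real:
$$A_{U_\tau}(s)=\frac1\pi\int_0^\infty\cos\big(\Phi_{U_\tau}(x)+sx\big)\,dx .$$
The derivative of the phase increases to $+\infty$. Integration by parts shows that the integral converges locally uniformly in $(\tau,s)$. Together with Lemma 2, this makes the function $q_\tau(s)$ of (20) continuous in $(\tau,s)$.

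By (21), $q_\tau(s)^2$ does not depend on $\tau$. A continuous real function of $\tau$ with constant square is constant, so $q_\tau=q_0$. Lemma 4 gives $A_{U_\tau}=A_{w_0}$ on $\mathbb R$, and hence $U_\tau=w_0$. Evaluating at $x=0$ gives $\beta_\tau=0$. ∎

**The converse.** Under the assumptions of (b), let $w$ be any limit point of $W_\hbar$. Then $w\in\mathcal W$ and $w(1)=1$. By (25), each $\mathcal F_{\lambda w}$ is a partial limit. By the convergence of types theorem, it agrees with the assumed limit law up to location and scale.

Lemma 6, applied to the positive multiples of $w$, gives for each $\lambda>0$ an $\alpha>0$ with
$$\lambda\alpha\,w(\alpha x)=w(x).$$
At $x=1$ this says $\alpha w(\alpha)=1/\lambda$, so every $\alpha>0$ occurs. Hence $w(\alpha x)=w(\alpha)w(x)$ for all $\alpha>0$, and $w=|x|^\kappa$ for some $\kappa$.

The limit points of the continuous, precompact curve $\hbar\mapsto W_\hbar$ form a connected set. The exponents that occur therefore form an interval. By Lemma 6 again, this interval is a single point. Thus $V(\ell x)/V(\ell)\to|x|^\kappa$, which proves (b).

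**The right tail.** For $w=|x|^\kappa$ and $t>0$,
$$A_w(t)=\frac1\pi\operatorname{Re}\int_0^\infty e^{itx+ix^{\kappa+1}/(\kappa+1)}dx .$$
Rotate the contour by a small positive angle, and use $|e^{iy}-1-iy|\le|y|^2/2$ for $\operatorname{Im}y\ge0$. The integral equals
$$\frac it+i\,\Gamma(\kappa+1)\Big(\frac it\Big)^{\kappa+2}+O(t^{-2\kappa-3}).$$
Therefore
$$A_w(t)=\pi^{-1}\Gamma(\kappa+1)\sin(\pi\kappa/2)\,t^{-\kappa-2}+O(t^{-2\kappa-3}).$$
Since $1-\mathcal F_\kappa(s)\sim\|T(w+s)\|_2^2=\int_s^\infty(t-s)A_w(t)^2dt$, we obtain (6). ∎

### References

1. C. A. Tracy and H. Widom, Commun. Math. Phys. **159**, 151 (1994).
2. V. Eisler, Phys. Rev. Lett. **111**, 080402 (2013); D. S. Dean, P. Le Doussal, S. N. Majumdar and G. Schehr, arXiv:1810.12583.
3. A. Deleporte and G. Lambert, *Universality for free fermions and the local Weyl law for semiclassical Schrödinger operators*, arXiv:2109.02121.
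4. P. Le Doussal, S. N. Majumdar and G. Schehr, Phys. Rev. Lett. **121**, 030603 (2018), arXiv:1802.06436.
5. M. Cafasso, T. Claeys and M. Girotti, Int. Math. Res. Not. **2021**, 2437.
6. T. Bothner, M. Cafasso and S. Tarricone, arXiv:2101.03557.
7. D. Betea, J. Bouttier and H. Walsh, Math. Phys. Anal. Geom. **27**, 2 (2024); T. Kimura and A. Zahabi, Lett. Math. Phys. **111**, 48 (2021).
8. H. Walsh, arXiv:2311.02056.
9. J. M. Luck and P. L. Krapivsky, arXiv:2607.18007.
10. B. De Bruyne, D. S. Dean, P. Le Doussal, S. N. Majumdar and G. Schehr, arXiv:2104.05068.
11. B. V. Gnedenko and A. N. Kolmogorov, *Limit Distributions for Sums of Independent Random Variables* (Addison-Wesley, 1954); W. Doeblin, Studia Math. **9**, 71 (1940).
12. R. F. Green, J. Appl. Probab. **13**, 159 (1976).
13. B. V. Gnedenko, Ann. Math. **44**, 423 (1943).
14. E. Bettelheim and P. B. Wiegmann, Phys. Rev. B **84**, 085102 (2011).
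15. B. Simon, *Orthogonal Polynomials on the Unit Circle* (AMS, 2005); A. Borodin and A. Okounkov, Integral Equations Operator Theory **37**, 386 (2000).
16. S. A. Denisov, *Continuous analogs of polynomials orthogonal on the unit circle and Krein systems*, Int. Math. Res. Surv. (2006).
17. F. J. Dyson, Commun. Math. Phys. **47**, 171 (1976); for general Hankel kernels, A. Krajenbrink, J. Phys. A **54**, 035001 (2021).
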